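# A Short Proof of the Minimax Rates for Convolutional Sparse Dictionary Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Convolutional sparse dictionary learning (CSDL) denoises a signal by writing it as a sparse sum of shifted copies of a few unknown patterns. Singh, Póczos and Ma described its minimax reconstruction risk through an upper and a lower bound for each of two kinds of sub-Gaussian noise. We derive such bounds from two short lemmas. The lower bounds come from adding one spike to a random signal and applying the Cauchy–Schwarz inequality, with no packing construction, Fano inequality or deconvolution. The published upper bound for arbitrarily dependent noise is recovered in full, with a smaller constant. The other three published inequalities are false unless the parameters are restricted. We give counterexamples, recover all three with their original constants on explicit ranges, and determine the correct rates for all parameter values when the number of patterns is fixed.

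## 1 Introduction

Speech, images and other sequential data often consist of a few short patterns that recur at unknown positions. CSDL fits the patterns and their positions together, and the fitted signal serves as a denoised version of the data. Singh, Póczos and Ma [15] studied the error of this reconstruction without assuming incoherent patterns or independent noise. For signal length $N$, pattern length $n$, sparsity budget $\lambda$ and arbitrarily dependent noise of level $\sigma$, they obtained the minimax rate

$$\frac{\lambda}{N}\min\left\{\lambda,\ \sigma\sqrt{n\log N}\right\}. \tag{1}$$

For jointly sub-Gaussian noise, they stated the same rate without the factor $n$.

Most of the machinery behind (1) lies in the lower bound. The proof in [15] projects an estimator onto a cone and inverts a convolution matrix. It then invokes a minimax theorem for $\ell_1$ balls, which rests on a sparse Varshamov–Gilbert packing and Fano's inequality.

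The **main goal** of this paper is to replace that chain with one observation. Suppose a signal has about $k$ spikes among $m$ possible sites, and an estimator has total squared error $r^2$. Its average squared error is then at most about $r^2/k$ at an occupied site and $r^2/(m-k)$ at an empty one. These cannot both be small if adding one spike changes the law of the data only moderately. We also shorten the upper bounds, obtaining both from a single line and one moment estimate.

Three of the four inequalities in [15] fail for some parameter values, so we necessarily prove those in corrected form. Every proof below is self-contained.

**Paper Organization:** Sections 2 and 3 set up the model and record the published claims. Section 4 credits earlier ideas. Section 5 states our results, and Section 6 discusses the resulting rates. Appendices A and B contain the entire proof of the four main bounds. Appendix C supplies a counterexample and extends the rates to all parameter values.

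## 2 Notation

Throughout, $1\le n\le N$ and $K\ge1$ are integers, $\lambda,\sigma>0$, and $p:=N-n+1$. An unmarked norm is Euclidean.

**Multi-convolution:** For $1\le i\le p$, *window* $i$ is $\{i,\dots,i+n-1\}$, and $P_i$ is the coordinate projection of $\mathbb R^N$ onto it. Given a dictionary $D\in\mathbb R^{n\times K}$, let $D_\ell^{(i)}\in\mathbb R^N$ be its column $D_\ell$ placed in window $i$ and padded with zeros. For a code $R\in\mathbb R^{p\times K}$, set

$$R\otimes D:=\sum_{i,\ell}R_{i\ell}\,D_\ell^{(i)}.$$

**Problem Domain:** The signal class is

$$\mathcal X_\lambda:=\Big\{R\otimes D:\ \sum_{i,\ell}|R_{i\ell}|\le\lambda,\ \ \max_\ell\|D_\ell\|\le1\Big\}.$$

Applying Cauchy–Schwarz to each summand gives

$$\langle v,x\rangle\le\lambda\max_i\|P_iv\|\qquad(v\in\mathbb R^N,\ x\in\mathcal X_\lambda). \tag{2}$$

In particular, $\|x\|\le\lambda$ and $\|x\|_1\le\lambda\sqrt n$. All our results remain valid if $\mathcal X_\lambda$ is defined with nonnegative codes.

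## 3 Background: The Model and the Published Bounds

### 3.1 Convolutional Sparse Dictionary Learning

We observe $Y=X+\varepsilon$, where $X\in\mathcal X_\lambda$ is fixed and unknown. The *constrained CSDL estimator* $\widehat X_\lambda$ is any measurable minimizer of $\|Y-x\|$ over the compact set $\mathcal X_\lambda$.

The noise is *jointly sub-Gaussian* with constant $\sigma$ if $\mathbb Ee^{\langle t,\varepsilon\rangle}\le e^{\sigma^2\|t\|^2/2}$ for all $t$. It is *componentwise sub-Gaussian* if each coordinate separately has this property. In either case, expanding at $t=0$ gives $\mathbb E\varepsilon_i=0$ and $\mathbb E\varepsilon_i^2\le\sigma^2$.

For a given noise law, the minimax risk is

$$M:=\inf_{\widehat X}\sup_{X\in\mathcal X_\lambda}\frac1N\,\mathbb E\|\widehat X(Y)-X\|^2.$$

We write $M_{\rm comp}$ and $M_{\rm joint}$ for its suprema over the two noise classes.

### 3.2 The Published Bounds

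Theorems 4–7 of [15] assert, in order:

- **(U1)** For componentwise sub-Gaussian noise, $\mathbb E\|\widehat X_\lambda-X\|^2\le4\lambda\sigma\sqrt{2n\log(2N)}$.
- **(U2)** For jointly sub-Gaussian noise, $\mathbb E\|\widehat X_\lambda-X\|^2\le4\lambda\sigma\sqrt{2\log(2p)}$.
- **(L1)** For some Gaussian noise that is componentwise sub-Gaussian, $NM\ge\frac\lambda8\min\{\lambda,\sigma\sqrt{n\log p}\}$.
- **(L2)** For $\varepsilon\sim\mathcal N(0,\sigma^2I_N)$, $NM\ge\frac\lambda8\min\{\lambda,\sigma\sqrt{\log p}\}$.

## 4 Related Work

The closest work is [15], and we know of no later proof of its results. Our upper bounds use the standard "slow rate" argument for least squares, as do [15], Chatterjee [7], and Bhaskar, Tang and Recht [4]. The saving here is modest: we discard a term of mean zero and use (2) in place of Young's convolution inequality. The Gaussian linearization in Lemma 7 is a known device, used for example by Hsu, Kakade and Zhang [11].

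The minimax theory of $\ell_1$ balls goes back to Donoho and Johnstone [8], who analyzed Bayes risks of sparse priors. Nonasymptotic treatments commonly use packings and Fano's inequality [1, 14]. Duchi and Wainwright [10] avoid packings through a distance-based Fano inequality.

Our lower bound combines two other known ideas. Its Cauchy–Schwarz step is a form of the constrained risk inequality of Brown and Low [5], proved as in Duchi and Ruan [9]. Averaging two-point bounds over coordinates is Assouad's idea [2], and an unbalanced version for sparse vectors appears in Butucea et al. [6]. We apply these ideas to uniformly random supports of sizes $k-1$ and $k$. Both priors lie inside the signal class, so no truncation or posterior calculation is needed. We have not seen this particular argument elsewhere.

Appendix C also uses Maurey's sampling method [13], which Lecué [12] and Bellec [3] applied to least squares over convex hulls.

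## 5 Theoretical Results

### 5.1 Upper Bounds for Constrained CSDL

**Theorem 1 (Upper Bound, Componentwise Noise).** *If $\varepsilon$ is componentwise sub-Gaussian with constant $\sigma$, then for every $X\in\mathcal X_\lambda$,*

$$\mathbb E\|\widehat X_\lambda-X\|^2\le4\lambda\sigma\sqrt{n\log(\sqrt2\,N)}.$$

This improves (U1) by a factor of at least $\sqrt2$, for all parameter values.

**Theorem 2 (Upper Bound, Joint Noise).** *If $\varepsilon$ is jointly sub-Gaussian with constant $\sigma$, then for every $X\in\mathcal X_\lambda$,*

$$\mathbb E\|\widehat X_\lambda-X\|^2\le4\lambda\sigma\sqrt{\log(2^{n/2}p)}.$$

This implies (U2) whenever $n\le4+2\log_2p$.

### 5.2 Lower Bounds

**Theorem 3 (Lower Bound, Componentwise Noise).** *Suppose that*

$$B:=\frac{\lfloor N/n\rfloor}{1+2\lambda/(\sigma\sqrt n)}\ge2.$$

*Then there is a Gaussian noise law, componentwise sub-Gaussian with constant $\sigma$, for which*

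$$NM\ge\frac\lambda8\min\left\{\lambda,\ \sigma\sqrt{2n\log B}\right\}.$$

**Theorem 4 (Lower Bound, Joint Noise).** *Suppose that $\varepsilon\sim\mathcal N(0,\sigma^2I_N)$ and $B:=p/(1+2\lambda/\sigma)\ge2$. Then*

$$NM\ge\frac\lambda8\min\left\{\lambda,\ \sigma\sqrt{2\log B}\right\}.$$

These give (L1) and (L2) exactly when also $B\ge\sqrt p$. They give them up to a constant factor when $B$ is at least any fixed positive power of $p$.

### 5.3 Comparison to the Published Statements

Some restriction on the parameters is necessary in each of (L1), (L2) and (U2).

The estimator $\widehat X=Y$ shows that $M\le\sigma^2$, whereas the right sides of (L1) and (L2) tend to infinity with $\lambda$. The cause is that [15] quotes the lower bound for $\ell_1$ balls with no upper limit on the radius. Separately, the noise constructed there for (L1) has coordinate variances as large as $n\sigma^2$. We use a different noise law.

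The proof of (U2) in [15] treats the fitted dictionary as though it were independent of the noise. This omits the cost of learning a pattern.

**Proposition 5 (Cost of an Unknown Pattern).** *If $\varepsilon\sim\mathcal N(0,\sigma^2I_N)$, then $NM\ge\frac1{16}\min\{\lambda^2,n\sigma^2\}$, even when $K=1$.*

Take $\lambda=\sigma\sqrt n$ and $N=n^2$. Every estimator then has worst-case squared error at least $n\sigma^2/16$, while (U2) would give $O(\sigma^2\sqrt{n\log n})$. No change of constant can therefore repair (U2).

The next result covers all remaining ranges. It is not used in Theorems 1–4. Define

$$\Phi(m,\tau):=\min\left\{\lambda^2,\ \lambda\tau\sqrt{\log(e+m\tau/\lambda)},\ m\tau^2\right\}.$$

**Theorem 6 (Rates for All Parameters).** *For all $N,n,K,\lambda,\sigma$,*

$$NM_{\rm comp}\asymp\Phi(N/n,\sigma\sqrt n),\qquad NM_{\rm joint}\asymp\Phi(N,\sigma)+\min\{\lambda^2,n\sigma^2\}.$$

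*The implied constants are universal, except that the upper constant for $M_{\rm joint}$ may depend on $K$. The estimator $\widehat X_\lambda$ attains both rates.*

## 6 Discussion

Fix $\delta\in(0,1)$, let $N$ be large, and suppose that $n+\sqrt n\,\lambda/\sigma\le N^{1-\delta}$. Then $B\ge N^\delta/4$ in both Theorems 3 and 4. The zero estimator has squared error at most $\lambda^2$, so Theorems 1 and 3 give

$$M_{\rm comp}\asymp\frac\lambda N\min\left\{\lambda,\ \sigma\sqrt{n\log N}\right\},$$

with constants depending only on $\delta$. This is the rate (1). If also $n=O(\log N)$, Theorems 2 and 4 give the second published rate,

$$M_{\rm joint}\asymp\frac\lambda N\min\left\{\lambda,\ \sigma\sqrt{\log N}\right\}.$$

For fixed $K$, Theorem 6 extends this rate to longer patterns, provided that $n\sigma=O(\lambda\sqrt{\log N})$. It also shows that, for fixed $n$, $K$ and $\sigma$, either minimax risk tends to zero exactly when $\lambda=o(N)$.

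### 6.1 Future Work

Under componentwise noise the rate does not depend on $K$. Under joint noise we have not determined the sharp dependence on $K$. The upper bound (7) below suggests that a matching lower bound must account for learning several patterns at once.

## Appendix A: Lemmas

**Lemma 7 (Maximal Inequality).** *Let $\xi_1,\dots,\xi_q$ be arbitrarily dependent random vectors, each jointly sub-Gaussian with constant $\sigma$ in a Euclidean space of dimension at most $d$. Then*

$$\mathbb Ee^{\|\xi_j\|^2/(4\sigma^2)}\le2^{d/2}\qquad\text{and}\qquad\mathbb E\max_j\|\xi_j\|^2\le4\sigma^2\log(2^{d/2}q).$$

*Proof.* Let $g$ be an independent standard Gaussian vector in the space of $\xi_j$. Integrating in either order gives

$$\mathbb Ee^{\|\xi_j\|^2/(4\sigma^2)}=\mathbb Ee^{\langle g,\xi_j\rangle/(\sqrt2\sigma)}\le\mathbb Ee^{\|g\|^2/4}\le2^{d/2}.$$

For the second claim, bound the largest of the $q$ exponentials by their sum and apply Jensen's inequality. ∎

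**Lemma 8 (Adding One Spike).** *Let $\varepsilon$ be $\tau>0$ times a standard Gaussian vector of a subspace $V\subseteq\mathbb R^N$, and let $u_1,\dots,u_m\in V$ be orthonormal. Fix $a>0$ and an integer $1\le k\le m$. Suppose that $x_S:=a\sum_{j\in S}u_j$ lies in $\mathcal X_\lambda$ whenever $|S|\le k$. Then*

$$a\le\sqrt{NM}\left(\frac1{\sqrt k}+\sqrt{\frac{e^{a^2/\tau^2}}{m-k+1}}\right).$$

*Proof.* Let $\widehat X$ be an estimator with $r^2:=\sup_{X\in\mathcal X_\lambda}\mathbb E\|\widehat X-X\|^2<\infty$. Independently of $\varepsilon$, draw $(S,J)$ uniformly among pairs with $|S|=k-1$ and $J\notin S$. Consider the estimated coefficient at $J$, without and with a spike there:

$$T_0:=\langle\widehat X(x_S+\varepsilon),u_J\rangle,\qquad T_1:=\langle\widehat X(x_S+au_J+\varepsilon),u_J\rangle.$$

Given $S$, the index $J$ is uniform over the $m-k+1$ empty sites. Given $S\cup\{J\}$, it is uniform over the $k$ occupied sites. Bessel's inequality therefore gives

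$$\mathbb ET_0^2\le\frac{r^2}{m-k+1},\qquad\mathbb E(a-T_1)^2\le\frac{r^2}k.$$

Given $(S,J)$, shifting the noise by $au_J$ multiplies its density on $V$ by

$$W:=\exp\left(\frac{a\langle\varepsilon,u_J\rangle}{\tau^2}-\frac{a^2}{2\tau^2}\right),\qquad\text{where}\quad\mathbb EW^2=e^{a^2/\tau^2}.$$

Hence $\mathbb ET_1=\mathbb E[WT_0]$, and Cauchy–Schwarz yields

$$a=\mathbb E[a-T_1]+\mathbb E[WT_0]\le\frac r{\sqrt k}+r\sqrt{\frac{e^{a^2/\tau^2}}{m-k+1}}.$$

Take the infimum over estimators. ∎

## Appendix B: Proofs of Main Results

### B.1 Upper Bounds for Constrained CSDL

*Proof of Theorems 1 and 2.* Put $h:=\widehat X_\lambda-X$. Expanding $\|Y-\widehat X_\lambda\|^2\le\|Y-X\|^2$ gives

$$\|h\|^2\le2\langle\varepsilon,h\rangle. \tag{3}$$

Since $\mathbb E\langle\varepsilon,X\rangle=0$, inequality (2) yields

$$\mathbb E\|h\|^2\le2\,\mathbb E\langle\varepsilon,\widehat X_\lambda\rangle\le2\lambda\Big(\mathbb E\max_i\|P_i\varepsilon\|^2\Big)^{1/2}.$$

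For Theorem 1, use $\|P_i\varepsilon\|^2\le n\max_j\varepsilon_j^2$ and apply Lemma 7 to the coordinates, with $(d,q)=(1,N)$. For Theorem 2, apply it to the vectors $P_i\varepsilon$, with $(d,q)=(n,p)$. ∎

### B.2 Lower Bounds

*Proof of Theorems 3 and 4.* We use one pattern and disjointly supported shifts of it.

- **Theorem 4.** Take $m=p$, $\tau=\sigma$, $V=\mathbb R^N$ and $u_j=e_j$. These vectors are shifts of the pattern $(1,0,\dots,0)$.
- **Theorem 3.** Take $m=\lfloor N/n\rfloor$ and $\tau=\sigma\sqrt n$. Let $u_j$ be the pattern $n^{-1/2}(1,\dots,1)$ placed in window $(j-1)n+1$, and let $V$ be the span of these vectors. The noise in Lemma 8 is then constant on each of these windows. Each coordinate is $\mathcal N(0,\sigma^2)$ or zero, so this noise is componentwise sub-Gaussian with constant $\sigma$.

In both cases $B=m/(1+2\lambda/\tau)$, and Lemma 8 applies whenever $k\le m$ and $ka\le\lambda$. Choose

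$$\beta:=\min\{\lambda,\tau\sqrt{2\log B}\},\qquad k:=\lceil\lambda/\beta\rceil,\qquad a:=\sqrt{\frac{\lambda\beta}{2k}}.$$

From $\lambda\le k\beta\le2\lambda$ we get $ka\le\lambda$ and $a^2\le\beta^2/2\le\tau^2\log B$. Since $B\ge2$, we have $\beta\ge\min\{\lambda,\tau\}$, so $k\le1+\lambda/\tau$. Therefore

$$kB+k-1\le(2k-1)B\le m.$$

This shows that $k\le m$ and $e^{a^2/\tau^2}\le B\le(m-k+1)/k$. Lemma 8 now gives

$$NM\ge\frac{ka^2}4=\frac{\lambda\beta}8.\qquad∎$$

## Appendix C: Additional Theoretical Results

### C.1 The Cost of an Unknown Pattern

*Proof of Proposition 5.* Every $x$ supported in the first window with $\|x\|\le\lambda$ belongs to $\mathcal X_\lambda$: use the pattern $x/\lambda$ with coefficient $\lambda$. We may thus apply Lemma 8 with $V=\mathbb R^N$, $\tau=\sigma$ and

$$m=n,\qquad u_j=e_j,\qquad k=\lceil n/2\rceil,\qquad a=\min\{\sigma,\lambda/\sqrt k\}.$$

Since $m-k+1\ge k$, it gives

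$$NM\ge\frac{ka^2}{(1+\sqrt e)^2}\ge\frac1{16}\min\{\lambda^2,n\sigma^2\}.\qquad∎$$

### C.2 Lower Bounds in Theorem 6

In either construction of Appendix B.2, choose instead

$$a=\min\left\{\lambda,\ \tau\sqrt{\log(e+m\tau/\lambda)}\right\},\qquad k=\min\{\lfloor\lambda/a\rfloor,\lceil m/2\rceil\}.$$

If $\lambda\le\tau$, then $e^{a^2/\tau^2}\le e$. Otherwise $a\ge\tau$, so $k\le\lambda/\tau$. In both cases,

$$ke^{a^2/\tau^2}\le ek+m\le5(m-k+1).$$

Lemma 8 and the inequality $a\ge\min\{\lambda,\tau\}$ give

$$NM\ge\frac{ka^2}{11}\ge\frac{\min\{\lambda a,ma^2\}}{22}\ge\frac{\Phi(m,\tau)}{22}. \tag{4}$$

The function $\Phi$ is nondecreasing in $m$ and satisfies $\Phi(m/2,\tau)\ge\Phi(m,\tau)/2$. Since $\lfloor N/n\rfloor\ge N/(2n)$, the bound for $M_{\rm comp}$ follows.

For $M_{\rm joint}$ with $n\le N/2$, combine (4) with Proposition 5, using $p\ge N/2$. If $n>N/2$, Proposition 5 suffices alone, because then $\Phi(N,\sigma)\le2\min\{\lambda^2,n\sigma^2\}$. ∎

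### C.3 Upper Bounds in Theorem 6

We have $\|h\|\le2\lambda$, and (3) gives $\|h\|\le2\|\varepsilon\|$. Hence

$$\mathbb E\|h\|^2\le4\min\{\lambda^2,N\sigma^2\}. \tag{5}$$

We also rewrite (3) as

$$\|h\|^2\le4\langle\varepsilon,h\rangle-\|h\|^2. \tag{6}$$

**Componentwise noise.** For $t\ge0$, let $v_i:=(|\varepsilon_i|-t)_+$. Since $\|h\|_1\le2\lambda\sqrt n$, inequality (6) gives

$$\|h\|^2\le4t\|h\|_1+\sum_i(4v_i|h_i|-h_i^2)\le8t\lambda\sqrt n+4\sum_iv_i^2.$$

Now $v_i^2\le(\varepsilon_i^2-t^2)_+\le4\sigma^2e^{(\varepsilon_i^2-t^2)/(4\sigma^2)}$. By Lemma 7, $\mathbb Ev_i^2\le4\sqrt2\,\sigma^2e^{-t^2/(4\sigma^2)}$. Take $t=2\sigma\sqrt L$, where $L=\log\big(e+N\sigma/(\lambda\sqrt n)\big)$. Then

$$\mathbb E\|h\|^2\le16\lambda\sigma\sqrt{nL}+16\sqrt2\,\lambda\sigma\sqrt n\le39\lambda\sigma\sqrt{nL}.$$

Together with (5), this proves the claim for $M_{\rm comp}$.

**Joint noise.** Fix the data, a feasible representation $\widehat X_\lambda=\widehat R\otimes\widehat D$, and an integer $s\ge1$. Draw a random code as follows. With probability $|\widehat R_{i\ell}|/\lambda$, its only nonzero entry is $\lambda\operatorname{sign}(\widehat R_{i\ell})$, at position $(i,\ell)$. With the remaining probability it is zero.

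Let $Q$ be the average of $s$ independent draws, and put $\tilde h:=Q\otimes\widehat D-X$. Writing $\mathbb E'$ for expectation over these draws,

$$\mathbb E'\tilde h=h,\qquad\mathbb E'\|\tilde h\|^2\le\|h\|^2+\lambda^2/s.$$

The matrix $Q$ belongs to a deterministic set of at most $\binom{2pK+s}{s}\le\big(e(1+2NK/s)\big)^s$ codes. For each such code, let $\Pi_Q$ be the orthogonal projection onto

$$\mathbb RX+\{Q\otimes D':D'\in\mathbb R^{n\times K}\}.$$

This subspace contains $\tilde h$, has dimension at most $nK+1$, and does not depend on the noise. By (6) and completing the square,

$$\|h\|^2\le\frac{\lambda^2}s+\mathbb E'\big[4\langle\varepsilon,\tilde h\rangle-\|\tilde h\|^2\big]\le\frac{\lambda^2}s+4\max_Q\|\Pi_Q\varepsilon\|^2.$$

Lemma 7 therefore gives

$$\mathbb E\|h\|^2\le\frac{\lambda^2}s+16\sigma^2s\log\big(e(1+2NK/s)\big)+12nK\sigma^2.$$

Now let $L=\log(e+NK\sigma/\lambda)$. If $\lambda\ge\sigma\sqrt L$, choose $s=\lceil\lambda/(\sigma\sqrt L)\rceil\le2\lambda/(\sigma\sqrt L)$. The logarithm in the last display is then at most $1+\log(2\sqrt L)+L\le3L$, so

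$$\mathbb E\|h\|^2\le97\lambda\sigma\sqrt{\log(e+NK\sigma/\lambda)}+12nK\sigma^2. \tag{7}$$

If $\lambda<\sigma\sqrt L$, then (7) follows from (5).

Finally, $L\le(1+\log K)\log(e+N\sigma/\lambda)$. The smaller of the bounds (5) and (7) is therefore at most $C_K\big(\Phi(N,\sigma)+\min\{\lambda^2,n\sigma^2\}\big)$, where $C_K$ depends only on $K$. ∎
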